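# The Least Overshoot of Boundary Observers for Counter-Flow Heat Exchangers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral observer of Belhadjoudja, Maghenem and Witrant estimates the state of a constant-coefficient counter-flow heat exchanger from its cold outlet temperature. Its relative $L^2$ error is at most $Me^{-\lambda t}$, for any chosen rate $\lambda$. We determine how far the overshoot $M$ can be reduced as $\lambda\to\infty$. Over all causal observers, the least overshoot is asymptotic to $m(\lambda)=\Gamma e^{\lambda\tau}/(\pi e\lambda)$, where $\tau$ is the sum of the transit times and $\Gamma$ is explicit. Backstepping gives $2m(\lambda)$. The best time-invariant gains give $\rho\, m(\lambda)$, where $\rho$ is independent of the plant and $1.04<\rho<1.17$. Spectral gains reach this last optimum, provided that they use the modes with decay rate up to $\lambda+\delta$, for any fixed $\delta>0$.

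## I. Introduction

In a counter-flow heat exchanger, two streams run in opposite directions and exchange heat through a wall. Sensors are usually placed at the ends only, so the temperature profiles must be computed by an observer. An error bound $Me^{-\lambda t}$ for such an observer is useful only if both the rate $\lambda$ and the overshoot $M$ are under control.

For the standard model, with the cold outlet measured, it is shown in [1] that every rate is achieved by a gain built from finitely many eigenfunctions. The overshoot is not estimated there, and its attenuation is proposed as a research direction.

Several lines of work bear on this question. The growth of the overshoot with the rate is known as peaking [2]. The least overshoot under constant state feedback is studied in [3], and upper bounds for parabolic modal designs are given in [4]. For $2\times2$ hyperbolic systems, backstepping observers converge in the time $\tau$ equal to the sum of the transit times [5]. For the fully coupled system considered here, this time is minimal, by duality from [6]; see also [7]. These facts show that the least overshoot is $e^{\lambda\tau+o(\lambda)}$, but they do not compare designs. Modal approximations of transformation-based gains are studied in [8]. To our knowledge, neither the asymptotics of the least overshoot nor the optimality of a modal design has been established for this system.

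In this paper, we find the least overshoot as $\lambda\to\infty$, up to a factor $1+o(1)$, in three classes: all causal observers, all time-invariant gains, and the spectral gains of [1] with an arbitrarily small fixed margin on the rate. The last two classes have the same optimum. It exceeds the first by between 4% and 17%, whereas backstepping exceeds it by 100%. The optimal design reflects the slow eigenvalues and then differentiates two factors of their characteristic polynomial. We also show that reflection alone is worse by an exponential factor.

Section II states the problem and Section III the main results. Section IV bounds the constant $\rho$, and Section V concludes. The remaining proofs are in the Appendix.

*Notations.* We write $|\cdot|$ for the norm of $\mathcal H=L^2([0,1];\mathbb C^2)$, and $\mathcal H^1=H^1([0,1];\mathbb C^2)$. Scalar functions of $\theta$ are extended by zero to $\mathbb R$. Their $L^2$ norms on $\mathbb R$ and on an interval $I$ are $\|f\|$ and $\|f\|_I$. We set
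$$[f]_\lambda=\|e^{\lambda\theta}f\|,\qquad \mathcal Lf(s)=\int_{\mathbb R} f(\theta)e^{-s\theta}d\theta,\qquad \mathbb C_\lambda=\{\operatorname{Re}s\ge-\lambda\}.$$

A bounded analytic function $G$ on $\mathbb C_\lambda$ acts on functions by $\mathcal L(Gf)=G\mathcal Lf$. This operator is causal and commutes with translations. Its norm for $[\cdot]_\lambda$ is $\sup_{\operatorname{Re}s=-\lambda}|G|$. With $\Pi_t$ the multiplication by $1_{(t,\infty)}$, we let
$$\mathcal E^G_t=G\,\Pi_t\,G^{-1}.$$
If $G=1+\mathcal Lg$ with $g\in L^2(0,\tau)$, then $G^{-1}$ also denotes the Volterra inverse of $f\mapsto f+g*f$. The two meanings agree when $G$ has no zero in $\mathbb C_\lambda$.

The positive constants $c,C$ do not depend on $\lambda$, $t$ or the initial error. The symbols $o(1)$ and $\sim$ refer to $\lambda\to\infty$.

## II. Problem Formulation

### A. System Description

Given constants $u_1,u_2,c_1,c_2>0$, the temperatures $T=(T^h,T^c)$ satisfy
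$$\partial_tT^h=-u_1\partial_xT^h-c_1(T^h-T^c),\qquad \partial_tT^c=u_2\partial_xT^c+c_2(T^h-T^c)$$
on $[0,1]$. The inlet values $T^h(0,t)$ and $T^c(1,t)$ are known $C^1$ functions, and $T^c(0,t)$ is measured. The initial state $T_o$ and the initial guess $\hat T_o$ are real, belong to $\mathcal H^1$, and match the inlet values.

The observer of [1] is a copy of the plant, corrected by a gain $\kappa\in\mathcal H^1$ times the output error. As in [1], the gain may be complex. The error $z=T-\hat T$ obeys
$$\dot z=(\mathcal A-\kappa\mathcal C)z,\qquad z(0)=z_o,\qquad \mathcal Cz=z^c(0).\tag{1}$$
Here $\mathcal A$ is the spatial operator of the plant, with domain $D(\mathcal A)=\{z\in\mathcal H^1:z^h(0)=z^c(1)=0\}$. The operator $\mathcal A-\kappa\mathcal C$ generates a strongly continuous semigroup on $\mathcal H$ [1, Lemma 1].

Let $\mathcal V_\Lambda$ be the sum of the generalized eigenspaces of $\mathcal A$ for the eigenvalues in $\mathbb C_\Lambda$. The design of [1] for the rate $\Lambda$ selects $\kappa$ in $\mathcal V_\Lambda$.

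### B. Objective

**Definition 1.** A *causal observer* is any rule that produces $\hat T(\cdot,t)$ from $\hat T_o$, the inlet values, and the measurement on $[0,t]$. Its *overshoot* at rate $\lambda$ is the least $M\le\infty$ such that, for all data and all $t\ge0$,
$$|T(\cdot,t)-\hat T(\cdot,t)|\le Me^{-\lambda t}|T_o-\hat T_o|.$$

This inequality is Property 1 of [1]. We denote the overshoot of (1) by $M(\kappa,\lambda)$. By density, the corresponding bound holds for every real $z_o\in\mathcal H$.

Let $M_{\rm all}(\lambda)$ be the infimum of the overshoot over all causal observers, and let
$$M_{\rm gain}(\lambda)=\inf_{\kappa\in\mathcal H^1}M(\kappa,\lambda),\qquad M^\delta_{\rm spec}(\lambda)=\inf_{\kappa\in\mathcal V_{\lambda+\delta}}M(\kappa,\lambda).$$
Then $M_{\rm all}\le M_{\rm gain}\le M^\delta_{\rm spec}$, and we seek the asymptotics of all three. Throughout,
$$\tau_i=1/u_i,\qquad \tau=\tau_1+\tau_2,\qquad a=c_1\tau_1,\qquad b=c_2\tau_2,$$
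$$\Gamma=\frac{c_2\sqrt{u_1u_2}}{u_1+u_2}\,e^{-a-b},\qquad m(\lambda)=\frac{\Gamma e^{\lambda\tau}}{\pi e\lambda}.$$

## III. Main Results

### A. Arbitrary Observers vs Backstepping

We use coordinates in which the error is transported. They are a version of the backstepping transformation [5], [9] and of the hyperbolic observer form [10]. What we need in addition is their metric behavior near the endpoints.

Let $X=L^2(0,\tau_2)\oplus\{n\in H^1(\tau_2,\tau):n(\tau)=0\}$, normed by $\|n\|_{(0,\tau_2)}+\|n'\|_{(\tau_2,\tau)}$. Put $\beta_1=\tau e^{a+b}/(b\sqrt{\tau_1})$ and $\beta_2=1/\sqrt{\tau_2}$, so that $\Gamma=\beta_2/\beta_1$.

**Lemma 1.** There are a real isomorphism $\mathcal F:\mathcal H\to X$ and a real $d\in X$ with the following properties. Here $\Delta=1+\mathcal Ld$, $n=\mathcal Fz$, and $0<\varepsilon<\min(\tau_1,\tau_2)$.

1. $\mathcal{LFA}z=s\,\mathcal Ln-\Delta\,\mathcal Cz$ for $z\in D(\mathcal A)$.
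2. Both $\beta_1\|n'\|_{(\tau-\varepsilon,\tau)}$ and $\beta_2\|n\|_{(0,\varepsilon)}$ are at most $(1+C\varepsilon)|z|$.
3. If $n=0$ on $(0,\tau_2)$ and $n'=0$ on $(\tau_2,\tau-\varepsilon)$, then $|z|\le(1+C\sqrt\varepsilon)\beta_1\|n'\|_{(\tau-\varepsilon,\tau)}$. If $n=0$ on $(\varepsilon,\tau)$, then $|z|\le(1+C\sqrt\varepsilon)\beta_2\|n\|$.
4. $\mathcal F^{-1}d\in\mathcal H^1$, and $\mathcal F^{-1}$ maps $C_c^\infty(0,\tau)$ into $D(\mathcal A)$.

Let $z$ solve (1) with $z_o\in D(\mathcal A)$. Write $n_t=\mathcal Fz(t)$, $n_o=\mathcal Fz_o$, $y=\mathcal Cz$ for the output error, and $\Delta_\kappa=\Delta+\mathcal{LF}\kappa$. Item 1 gives
$$e^{-st}\mathcal Ln_t(s)=\mathcal Ln_o(s)-\Delta_\kappa(s)\int_0^te^{-s\theta}y(\theta)\,d\theta.\tag{2}$$
The left side is the transform of a function supported in $[t,\infty)$. Hence
$$y=\Delta_\kappa^{-1}n_o,\qquad n_t=(\mathcal E_t^{\Delta_\kappa}n_o)(t+\cdot).\tag{3}$$
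The second identity extends to $z_o\in\mathcal H$ by density.

By (2), a zero $\mu$ of $\Delta_\kappa$ excludes every rate above $-\operatorname{Re}\mu$. If $\Delta_\kappa$ has no zero, then $\Delta_\kappa\equiv1$ by Hadamard's theorem. Thus $\kappa_b=-\mathcal F^{-1}d$ is the only gain giving finite-time convergence. It is the backstepping gain.

**Theorem 1.** We have
$$M_{\rm all}(\lambda)\sim m(\lambda),\qquad M(\kappa_b,\lambda)\sim2m(\lambda).$$
The first asymptotic is achieved by a linear time-varying observer that does not depend on $\lambda$.

### B. A Lower Bound for Time-Invariant Gains

The optimum over gains is described by a problem with no parameters. Let $\mathcal W$ be the set of functions $W$ that are continuous and zero-free on $\mathbb C_1\cup\{\infty\}$, analytic in the interior, and equal to $1$ at infinity. Let $\mathcal N$ be the set of real $n\in H^1_{\rm loc}(\mathbb R)$ with $n=0$ on $[0,\infty)$ and $n'\in L^2$.

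Define $J(W)$ as the least constant such that, with $W_\lambda(s)=W(s/\lambda)$,
$$\|\mathcal E_t^{W_\lambda}n\|\le J(W)\,\lambda^{-1}e^{-\lambda t}\|n'\|\qquad\forall n\in\mathcal N,\ t\in\mathbb R.\tag{4}$$
By scaling, it does not depend on $\lambda$. We set
$$\rho=\pi e\inf_{W\in\mathcal W}J(W).$$

**Theorem 2.** We have $M_{\rm gain}(\lambda)\ge(\rho-o(1))\,m(\lambda)$. Moreover, $1.04<\rho<1.17$.

### C. Design of the Gain $\kappa$ and Overshoot Analysis

We now match this bound with spectral gains. Fix $\delta>0$ and let
$$\Lambda=\lambda+\delta,\qquad \gamma=\sqrt{ab}\,e^{-(a+b)/2}/\tau,\qquad R=\gamma e^{\Lambda\tau/2}.$$

**Lemma 2.** As $|s|\to\infty$,
$$\Delta(s)=1+O(1/s)-\gamma^2s^{-2}e^{-\tau s}\big(1+O(1/s)\big).\tag{5}$$
The eigenvalues of $\mathcal A$ are the zeros of $\Delta$, with the same multiplicities. They can be listed as $(s_k)_{k\in\mathbb Z}$ so that, for real constants $\omega_\pm$,
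$$s_k=\frac{2\pi ik}{\tau}+i\omega_\pm-\frac2\tau\ln\frac{2\pi|k|}{\tau\gamma}+O\Big(\frac{\ln|k|}{|k|}\Big),\qquad k\to\pm\infty.\tag{6}$$
Let $I=\{k:s_k\in\mathbb C_\Lambda\}$, $q=\operatorname{Card}I$ and $Q=\prod_{k\in I}(s-s_k)$. For every monic polynomial $P$ of degree $q$, there is a unique $\kappa\in\mathcal V_\Lambda$ with $\Delta_\kappa=\Delta P/Q$.

Choosing $P$ is the pole placement step of [1]. By (6), $q\sim\tau R/\pi$, so the margin $\delta$ asymptotically multiplies the number of modes by $e^{\delta\tau/2}$.

We first reduce $\mathcal W$ to rational functions. We have $[n]_1\le\|n'\|$ on $\mathcal N$, and $e^t\|f\|\le[f]_1$ when $f$ is supported in $[t,\infty)$. Hence $J$ is finite and continuous for the supremum norm. The map $s\mapsto s/(s+2)$ sends $\mathbb C_1\cup\{\infty\}$ onto the closed unit disc, and polynomials are dense in the disc algebra. The infimum defining $\rho$ can therefore be restricted to
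$$W(s)=\frac{p(s)}{(s+2)^{2r+3}},\qquad r\in\mathbb N,\tag{7}$$
with $p$ monic of degree $2r+3$ and zero-free in $\mathbb C_1$.

Fix such a $W$. We reflect the slow eigenvalues across the line $\operatorname{Re}s=-\Lambda$, by setting
$$\mu_k=-2\Lambda-\bar s_k\quad(k\in I),\qquad \mu_k=s_k\quad(k\notin I).$$
Let $L=\lfloor\tau R/(4\pi)\rfloor$. For large $\lambda$, the set $I$ contains all $|k|\le L$. With $P_\pm=\prod_{r<\pm k\le L}(s-\mu_k)$, we assign the polynomial
$$P(s)=\lambda^{2r+3}p(s/\lambda)\,\frac{P_+'(s)P_-'(s)}{(L-r)^2}\prod_{k\in I,\ |k|>L}(s-\mu_k),\tag{8}$$
which is monic of degree $q$.

**Lemma 3.** Let $G=\Delta P/Q=1+\mathcal Lg$, with $P$ given by (8). For large $\lambda$, $G$ has no zero in $\mathbb C_\lambda$, and the following hold.

1. On $\operatorname{Re}s=-\lambda$, we have $|G|+|1/G|\le C\lambda^2$ and $|s(G-1)|\le C\lambda^3R$.
2. $G=(1+o(1))\,\tau^2\lambda^2W_\lambda$ uniformly for $\operatorname{Re}s=-\lambda$ and $|\operatorname{Im}s|\le\lambda^6$.
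3. $\|g\|_{(\tau_2,\tau)}\le Ce^{-c\lambda}$.

The factor $\tau^2\lambda^2$ cancels in $\mathcal E_t^G$, so the observer behaves like the model (4).

**Theorem 3.** For fixed $\delta>0$ and $W$ as in (7), the gain $\kappa\in\mathcal V_{\lambda+\delta}$ assigning (8) satisfies
$$M(\kappa,\lambda)\le\big(\pi eJ(W)+o(1)\big)\,m(\lambda).$$
Together with Theorem 2, this gives, for every $\delta>0$,
$$M^\delta_{\rm spec}(\lambda)\sim M_{\rm gain}(\lambda)\sim\rho\,m(\lambda).$$

The choice of $P$ affects more than the constant.

**Proposition 1.** The gain $\kappa\in\mathcal V_\Lambda$ assigning $\prod_{k\in I}(s-\mu_k)$ satisfies $M(\kappa,\Lambda)\ge c\Lambda^{-5/2}e^{5\Lambda\tau/4}$ for large $\Lambda$.

**Remark 1.** Pure reflection is the limit of the LQR design as the state weight tends to zero [11]. The simulations in [1] use a nonzero weight, which Proposition 1 does not cover.

## IV. Numerical Bounds on $\rho$

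We prove here the second statement of Theorem 2. Take $\lambda=1$ in (4), and let $\ell_\varepsilon(\theta)=(1-\theta/\varepsilon)_+$ for $\theta\ge0$.

*Lower bound.* Let $W\in\mathcal W$ and $t=-\varepsilon<0$, and let $n\in\mathcal N$ be constant on $(-\infty,t]$. By causality, $\mathcal E_t^W$ fixes every function supported in $[t,\infty)$. Thus
$$\mathcal E_t^Wn(t+\theta)=n(t+\theta)-n(t)\phi(\theta),\qquad\theta>0,$$
where $\phi=-\mathcal E^W_01_{(-\infty,0)}$ does not depend on $\varepsilon$.

Pair this function with the unit vector $\sqrt{2/h}\sin(\pi\theta/h)1_{(0,h)}$, where $h=6/5$. Take real parts, integrate by parts, and optimize over $n'$. For some real $x$ depending only on $\phi$, we obtain
$$(\pi eJ(W))^2\ge2h\,e^{2-2\varepsilon}\int_0^\varepsilon\big(x-\cos(\pi\theta/h)\big)^2d\theta,\qquad0<\varepsilon\le h.$$
If $x\ge1/4$, the choice $\varepsilon=h$ gives $h^2e^{2-2h}(1+2x^2)>1.085$. If $x\le1/4$, the choice $\varepsilon=h/3$ gives
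$$2h^2e^{2-2h/3}\Big(\frac{x^2}3-\frac{\sqrt3\,x}{\pi}+\frac16+\frac{\sqrt3}{8\pi}\Big)>1.13.$$
Hence $\rho\ge\sqrt{1.085}>1.04$.

*Upper bound.* Take $W=(s+\nu)/(s+k)$ with $k=7/3$ and $\nu$ large. Then $\mathcal E_t^Wn(t+\theta)=n(t+\theta)-w(t)e^{-k\theta}$ for $\theta>0$, where
$$w(t)=\Big(1-\frac k\nu\Big)\Big(n(t)-\int_{-\infty}^te^{-\nu(t-\theta)}n'(\theta)\,d\theta\Big).$$
We have $e^t|w(t)-n(t)|\le C\nu^{-1/2}\|n'\|$ for all $t$. Letting $\nu\to\infty$, we may replace $w$ by $n$, and then only the times $t=-\varepsilon<0$ contribute.

On $\theta>0$, write $n(t+\cdot)=n(t)\ell_\varepsilon+f$ with $f\in H^1_0(0,\varepsilon)$. Then $n(t)^2/\varepsilon+\|f'\|^2\le\|n'\|^2$ and $\|f\|\le\varepsilon\|f'\|/\pi$. The Cauchy–Schwarz inequality and the substitution $x=k\varepsilon$ give
$$\rho^2\le\pi^2e^2\sup_{\varepsilon>0}e^{-2\varepsilon}\Big(\frac{\varepsilon^2}{\pi^2}+\varepsilon\|\ell_\varepsilon-e^{-k\theta}\|_{(0,\infty)}^2\Big)=\frac{9\pi^2e^2}{49}\sup_{x>0}B(x)e^{-6x/7},$$
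where $B(x)=(\tfrac13+\pi^{-2})x^2-\tfrac32x+2(1-e^{-x})$ is increasing.

The function $B'-\frac67B$ has a nonvanishing third derivative, so it has at most three zeros. Its signs at $0.55,\ 0.6,\ 3.24,\ 3.25$ are $+,-,+,-$. The supremum is therefore attained in $[0.55,0.6]$ or in $[3.24,3.25]$, and it is at most
$$\max\{B(0.6)e^{-3.3/7},\ B(3.25)e^{-19.44/7}\}<0.102.$$
Thus $\rho^2<1.367$ and $\rho<1.17$. ∎

## V. Conclusion and Research Perspectives

At large rates, the observer of [1], designed with a small margin, can be tuned to within 17% of the overshoot of the best causal observer. No other time-invariant gain does asymptotically better. Two questions remain open: the exact value of $\rho$, and whether Theorem 3 holds with $\delta=0$. In that case, unmoved eigenvalues can be arbitrarily close to the line $\operatorname{Re}s=-\lambda$, and our bound on $1/G$ fails.

## Appendix

### A. Proof of Lemma 1

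Let $\sigma=(\tau s+a+b)/2$, and let $\chi_1,\chi_2$ solve
$$\chi_1'=2\sigma\chi_1-b\chi_2,\qquad\chi_2'=a\chi_1,\qquad\chi_1(1)=0,\quad\chi_2(1)=1.$$
Define $\Delta=\chi_2(0)$ and
$$\mathcal{LF}z=\int_0^1e^{-(\tau_2s+b)x}\big(\tau_1\chi_1z^h+\tau_2\chi_2z^c\big)dx.$$
An integration by parts gives item 1.

With $\xi'=1-x-\xi$, put
$$k_1=b\sum_{j\ge0}\frac{(-ab\xi\xi')^j}{(j!)^2},\qquad k_2=-ab\,\xi'\sum_{j\ge0}\frac{(-ab\xi\xi')^j}{j!\,(j+1)!}.$$
Substitution in $\chi_1(x)=b\int_x^1e^{-2\sigma(x'-x)}\chi_2(x')dx'$ and $\chi_2(x)=1-a\int_x^1\chi_1$ shows that
$$\chi_1=\int_0^{1-x}k_1e^{-2\sigma\xi}d\xi,\qquad\chi_2=1+\int_0^{1-x}k_2e^{-2\sigma\xi}d\xi.$$
Thus $\Delta=1+\mathcal Ld$, with $d$ smooth on $[0,\tau]$ and $d(\tau)=0$. The change of variable $\theta=\tau_2x+\tau\xi$ gives
$$n(\theta)=e^{-b\theta/\tau_2}z^c(\theta/\tau_2)1_{\theta<\tau_2}+\frac1\tau\int_0^{\min(\theta/\tau_2,\,(\tau-\theta)/\tau_1)}e^{-bx-(a+b)\xi}\big(\tau_1k_1z^h+\tau_2k_2z^c\big)dx.$$
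Since $k_1=b$ and $k_2=0$ at $\xi'=0$, there is a smooth matrix kernel $K$ such that
$$\begin{bmatrix}-n'(\tau-\tau_1x)\\ n(\tau_2x)\end{bmatrix}=\begin{bmatrix}\frac b\tau e^{-b-a(1-x)}z^h(x)\\ e^{-bx}z^c(x)\end{bmatrix}+\int_0^xK(x,x')z(x')\,dx'.\tag{9}$$

This Volterra operator of the second kind is invertible, with an inverse of the same form. Hence $\mathcal F$ is an isomorphism and $\mathcal F^{-1}d$ is smooth. Restricting (9) to $x=O(\varepsilon)$ gives item 2. Under the hypotheses of item 3, the left side of (9) is supported in $x=O(\varepsilon)$. Its $L^1$ norm is then $O(\sqrt\varepsilon)$ times its $L^2$ norm, and the inverse formula gives item 3.

Finally, let $n\in C_c^\infty(0,\tau)$. For large real $\mu$, put $v=(\mu-\mathcal A)^{-1}\mathcal F^{-1}(\mu n-n')$. Item 1 gives
$$(\mu-s)\mathcal{LF}v+\Delta\,\mathcal Cv=(\mu-s)\mathcal Ln.$$
Taking $s=\mu$ yields $\mathcal Cv=0$. Therefore $\mathcal F^{-1}n=v\in D(\mathcal A)$. ∎

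### B. Proof of Theorem 1

On $(0,\varepsilon)$, the best constant in $\|f\|\le K\|f'\|$ is $\varepsilon/\pi$ if $f$ vanishes at both ends. It is $2\varepsilon/\pi$ if only $f(\varepsilon)=0$ is imposed.

*Lower bound.* Let $\varepsilon=1/\lambda$ and $t=\tau-\varepsilon$. Take a nonzero real $n_o\in C_c^\infty(t,\tau)$, and let $z_o=\mathcal F^{-1}n_o\in D(\mathcal A)$. By (3) with $\kappa=0$, the plants starting from $\hat T_o$ and from $\hat T_o+z_o$ have the same output on $[0,t]$. Their states at time $t$ differ by $\mathcal F^{-1}n_o(t+\cdot)$.

An observer with finite overshoot $M$ is exact for the first plant, so this difference is its error for the second. By Lemma 1,
$$M\ge(1-o(1))\,\Gamma e^{\lambda t}\|n_o\|/\|n_o'\|.$$
The supremum over $n_o$ is $(1-o(1))m(\lambda)$.

*Backstepping.* For $\kappa_b$, formula (3) reads $y=n_o$ and $n_t=n_o(t+\cdot)1_{(0,\infty)}$. The error is at most $C|z_o|$, and it vanishes for $t\ge\tau$. At $t=\tau-\varepsilon$ with $\varepsilon$ small, Lemma 1 shows that its worst ratio to $|z_o|$ is
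$$(1+O(\sqrt\varepsilon))\,2\Gamma\varepsilon/\pi.$$
For the lower estimate, take $n_o$ extremal on $(t,\tau)$, constant on $(\tau_2,t)$ and zero on $(0,\tau_2)$. Multiplying by $e^{\lambda t}$ and maximizing over $t$ gives $(2+o(1))m(\lambda)$.

*Optimal observer.* Run the backstepping observer. At the times $t=\tau-\varepsilon$ with $0<\varepsilon<\min(\tau_1,\tau_2)$, report its estimate plus $y(t)\mathcal F^{-1}\ell_\varepsilon$. The transformed error becomes
$$n_o(t+\cdot)-n_o(t)\ell_\varepsilon\in H_0^1(0,\varepsilon).$$
Its derivative is $n_o'(t+\cdot)$ minus its mean on $(0,\varepsilon)$. The preceding upper estimate therefore holds with $\varepsilon/\pi$ in place of $2\varepsilon/\pi$. ∎

### C. Proof of the First Statement of Theorem 2

Suppose that $M=M(\kappa,\lambda)<\infty$, and let $G=\Delta_\kappa$. Replacing $\lambda$ by $\lambda-1/\lambda$ does not increase $M$, and it changes $m(\lambda)$ by a factor $1+o(1)$. We may thus assume that $G$ has no zero in $\mathbb C_\lambda$. Put $\varepsilon=\lambda^{-1/2}$ and $\eta=\lambda^{3/4}$. All terms $o(1)$ below are independent of $\kappa$.

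Let $f\in H^1(\mathbb R)$ be real and supported in $[-2\varepsilon,0]$. We claim that, for all $t\in\mathbb R$,
$$\|e^{-\eta(\theta-t)}\mathcal E_t^Gf\|\le Ae^{-\lambda t}\|f'\|,\qquad A=(1+o(1))Me^{-\lambda\tau}/\Gamma.\tag{10}$$
For $t\ge-\tau$, apply (3) at time $t+\tau$ to $z_o=\mathcal F^{-1}f(\cdot-\tau)$. The claim follows from two consequences of Lemma 1:
$$|z_o|\le(1+o(1))\beta_1\|f'\|,\qquad\beta_2\|e^{-\eta\theta}\mathcal Fz\|\le(1+C\varepsilon+Ce^{-\eta\varepsilon})|z|.$$
For $t\le-\tau$ we have $\mathcal E_t^Gf=f$, so the claim follows from the case $t=-\tau$.

Now let $n\in\mathcal N$ and $f=e^{\eta\theta}n$. Then
$$\|f'\|^2+\eta^2\|f\|^2=\|e^{\eta\theta}n'\|^2\le\|n'\|^2.$$
Choose a piecewise affine partition of unity $(\varphi_j)_{j\ge0}$ on $(-\infty,0]$, with $\varphi_j$ supported in $[-(j+2)\varepsilon,-j\varepsilon]$ and $|\varphi_j'|\le1/\varepsilon$. We have $\|(\varphi_jf)'\|\le(1+1/(\eta\varepsilon))\|n'\|$. By translation, (10) applies to $\varphi_jf$ with the extra factor $e^{-j\lambda\varepsilon}$. Summing over $j$ gives
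$$\|\mathcal E_t^{G(\cdot+\eta)}n\|=\|e^{-\eta\theta}\mathcal E_t^Gf\|\le(1+o(1))Ae^{-(\lambda+\eta)t}\|n'\|.$$

The function $W(s)=G((\lambda+\eta)s+\eta)$ belongs to $\mathcal W$. By (4) at the rate $\lambda+\eta$, we get $J(W)\le(1+o(1))\lambda A$. Hence $M\ge(\rho-o(1))m(\lambda)$. ∎

### D. Proof of Lemma 2

With $w^2=\sigma^2-ab$, the equations of Appendix A give
$$\Delta=e^{-\sigma}\Big(\cosh w+\sigma\frac{\sinh w}{w}\Big).$$
The expansion $w=\sigma-ab/(2\sigma)+O(\sigma^{-3})$ yields (5).

The large zeros therefore satisfy $\operatorname{Re}s=O(\ln|s|)$ and
$$\tau s+2\operatorname{Log}(s/\gamma)=2\pi ij+O(1/s),\qquad j\in\mathbb Z.$$
Rouché's theorem gives exactly one zero for each large $|j|$. After a shift of indices, this is (6).

The resolvent of $\mathcal A$ is compact, and Lemma 1 gives $\mathcal{LF}v=\Delta\,\mathcal C(s-\mathcal A)^{-1}v$. Let $\mu$ have algebraic multiplicity $j\ge0$. On its generalized eigenspace, $\mathcal{LF}v=\Delta f/(s-\mu)^j$ for a polynomial $f$ of degree less than $j$. Since $\mathcal F$ is injective, every such $f$ occurs. Thus $\Delta$ vanishes at $\mu$ to order at least $j$.

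The order is at most $j$, because the resolvent has a pole of order at most $j$ and $\mathcal Ln(\mu)\ne0$ for some $n\in X$. The same dimension count gives $\mathcal{LF}\mathcal V_\Lambda=\{\Delta f/Q:\deg f<q\}$, which proves the last statement. ∎

### E. Proof of Lemma 3

Let $\Delta_*=\Delta\prod_{k\in I}\frac{s-\mu_k}{s-s_k}$. This entire function has exactly the zeros $\mu_k$. It satisfies $|\Delta_*|\ge|\Delta|$ in $\mathbb C_\Lambda$, with equality on the boundary. We factor $G=\Phi\Psi_+\Psi_-\Theta$, where
$$\Phi=\Delta_*\Big(\frac{s+2\Lambda}{s+\Lambda+R}\Big)^2,\qquad\Psi_\pm=\frac{s+\Lambda+R}{L-r}\sum_{r<\pm k\le L}\frac1{s-\mu_k},$$
$$\Theta=\frac{\lambda^{2r+3}p(s/\lambda)}{(s+2\Lambda)^2\prod_{|k|\le r}(s-\mu_k)}.$$
The sums in $\Psi_\pm$ have positive real part in $\mathbb C_\lambda$, so no factor vanishes there. Since $\mu_k=-2\lambda+O(1)$ for $|k|\le r$, we have $\Theta=(1+O(1/\lambda))W_\lambda$ in $\mathbb C_\lambda$. For $s=-\lambda+i\omega$, (6) also gives
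$$|s-\mu_k|\ge c\,(1+|\omega-2\pi k/\tau|).\tag{11}$$

*Step 1: the factor $\Phi$.* We show that
$$|\Phi|\le2\ \text{ in }\mathbb C_\Lambda,\qquad|\Phi|\ge c\ \text{ on }\operatorname{Re}s=-\lambda,\qquad\Phi=1+o(1)\ \text{ on }\mathbb C_\lambda\cap\{|s|\le2\lambda^6\}.\tag{12}$$

On the line $s=-\Lambda+i\omega$, (5) gives
$$|\Phi|=\frac{\big|s^2(1+O(1/s))-R^2e^{-i\tau\omega}(1+O(1/s))\big|}{R^2+\omega^2}.$$
The first bound follows by the maximum principle.

Put $u(\omega)=\ln|\Phi(-\Lambda+i\omega)|$ and $\alpha=e^{-\delta\tau/8}$. The function $u$ is even, and $u=O(1/|s|+|s|^2/R^2)$ for $|\omega|\le\alpha R$. For fixed $\lambda$, the function $\log\Phi$ is $O(1/s)$ at infinity and has at most finitely many logarithmic singularities on the boundary. Hence
$$\log\Phi(s)=\frac1\pi\int_{\mathbb R}\frac{u(\omega)}{s+\Lambda-i\omega}\,d\omega,\qquad\operatorname{Re}s>-\Lambda.\tag{13}$$
At $s=R-\Lambda$, we have $|\Phi|\ge|\Delta|/4\ge1/5$. Since $u\le\ln2$, the real part of (13) gives
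$$\int_{\mathbb R}\frac{|u(\omega)|}{R^2+\omega^2}\,d\omega\le\frac CR.\tag{14}$$

Now let $\operatorname{Re}s=-\lambda$. If $|\operatorname{Im}s|\ge\alpha^2R$, then (5) gives $|\Delta|\ge1-\alpha^4-o(1)$, so $|\Phi|\ge c$. If $|\operatorname{Im}s|\le\alpha^2R$, take the real part of (13). The range $|\omega|\le\alpha R$ contributes $O(1)$, and the rest contributes $O(1/R)$ by (14). This proves the second bound.

For the third, split (13) at $|\omega|=\sqrt R$. On the inner range, $u$ has $L^2$ norm $O(\lambda^{-1/2})$, so its contribution is $O(\lambda^{-1/2})$. On the outer range, evenness replaces the kernel by one of size $O(\lambda^6/\omega^2)$. By the bound on $u$ and (14), the contribution is $O(\lambda^6R^{-1/2})$. This proves (12).

*Step 2: the factors $\Psi_\pm$.* From now on, $s=-\lambda+i\omega$. We can write
$$\Psi_\pm=1+\sum_{r<\pm k\le L}\frac{a_k}{s-\mu_k},\qquad a_k=\frac{\Lambda+R+\mu_k}{L-r},\tag{15}$$
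with $|a_k|\le C$ and $|a_{k+1}-a_k|\le C/R$. By (11), $|\Psi_\pm|\le C\lambda$.

For a lower bound, consider the sum in the definition of $\Psi_\pm$. If $\omega$ lies between the imaginary parts of two of its poles, then some pole satisfies $|\operatorname{Im}(s-\mu_k)|\le C$ and $\delta\le\operatorname{Re}(s-\mu_k)\le C\lambda$. The real part of the sum is then at least $c/\lambda$. Otherwise, all terms lie in one quadrant, and the sum has modulus at least $c(L-r)/|s+\Lambda+R|$. In both cases, $|\Psi_\pm|\ge c/\lambda$.

Let $|\omega|\le\lambda^6$. By (11), the terms of the sum with $|k|\le\lambda^7$ contribute $O(\ln\lambda)$. Each remaining term equals $\frac{i\tau}{2\pi k}(1+O(1/\lambda))$. Thus
$$\Psi_\pm=\pm2i(1+o(1))\ln R=\pm i\tau\lambda(1+o(1)).$$

Together with (12), these estimates prove item 2 and the first bound in item 1. That bound implies the second one for $|s|\le\lambda R$. For $|s|\ge\lambda R$, each of the $O(R)$ quotients in $\Delta_*$ is $1+O(\lambda/|s|)$. By (5) and (15), all four factors of $G$ are then $1+O(\lambda R/|s|)$. This completes item 1.

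*Step 3: localization of $g$.* Let $\varpi=2\pi/\tau$ and $\epsilon_k=\mu_{k+1}-\mu_k-i\varpi$. The folding $s_k\mapsto\mu_k$ preserves imaginary parts and is 1-Lipschitz on real parts. Hence (6) gives $|\epsilon_k|\le C\ln(2+|k|)/(1+|k|)$. We claim that
$$\|G(\cdot+i\varpi)-G\|_{L^2(\operatorname{Re}s=-\lambda)}\le\lambda^C.\tag{16}$$
All four factors are $O(\lambda)$ on this line, so it suffices to prove the claim for each of them.

For $\Theta$, use $\Theta'=O(\lambda/|s|^2)$.

For $\Psi_\pm$, pair the term $k+1$ of (15) at $s+i\varpi$ with the term $k$ at $s$. Each difference has $L^2$ norm $O(1/R+|\epsilon_k|)$, and the two unpaired terms have norm $O(1)$. The total is $O(\lambda^2)$.

For $\Phi$, reindexing the Hadamard product of $\Delta_*$ gives
$$\frac{\Delta_*(s+i\varpi)}{\Delta_*(s)}=\prod_{k\in\mathbb Z}\Big(1-\frac{\epsilon_k}{s-\mu_k}\Big),$$
where the multiplicative constant is fixed by letting $s\to+\infty$. By (11), this product is $1+O\big(\ln^2(2+|\omega|)/(1+|\omega|)\big)$. The corresponding ratio for the rational factor of $\Phi$ is $1+O(1/|s|)$. Since $|\Phi|\le2$, (16) follows.

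By Plancherel's theorem, (16) and item 1 give
$$[(1-e^{-i\varpi\theta})g]_\lambda\le\lambda^C,\qquad[g]_\lambda\le\lambda^C\sqrt R.$$
Use the first bound on $(\tau_2,\tau/2)$, if this interval is nonempty, and the second on $(\tau/2,\tau)$. We obtain $\|g\|_{(\tau_2,\tau)}\le\lambda^C(e^{-\lambda\tau_2}+e^{-\lambda\tau/4})$, which is item 3. ∎

### F. Proof of Theorem 3

Let $z_o$ be real with $|z_o|=1$, and let $\varepsilon=\lambda^{-1/2}$. We call a quantity *negligible* if it is $o(e^{\lambda\tau}/\lambda)$, uniformly in $z_o$ and $t\ge0$. By Lemma 1,
$$|z(t)|\le(1+o(1))\beta_2\|n_t\|+C\|n_t\|_{(\varepsilon,\tau_2)}+C\|n_t'\|_{(\tau_2,\tau)}.\tag{17}$$
We estimate each term after multiplication by $e^{\lambda t}$. We use (3) and the elementary bounds $\lambda[f]_\lambda\le[f']_\lambda$ and $e^{\lambda t}|f(t)|\le[f']_\lambda$, valid for $\lambda\ge1$ when both weighted norms are finite.

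*Second term.* Lemma 3 gives $[\mathcal E_t^Gn_o]_\lambda\le C\lambda^4e^{\lambda\tau}$. The contribution is at most $C\lambda^4e^{\lambda(\tau-\varepsilon)}$, which is negligible.

*First term.* Let $f$ equal $n_o$ on $[\tau-\varepsilon,\infty)$, continued by a constant to the left. Then $\beta_1\|f'\|\le1+o(1)$ and $[f']_\lambda\le Ce^{\lambda\tau}$. Also $[n_o-f]_\lambda\le Ce^{\lambda(\tau-\varepsilon)}$, so $[\mathcal E_t^G(n_o-f)]_\lambda$ is negligible.

Let $\tilde G=G/(\tau\lambda)^2$. On $\operatorname{Re}s=-\lambda$, we have $|\tilde G|\le C$ and $|1/\tilde G|\le C\lambda^4$. With $v=W_\lambda^{-1}f$,
$$\mathcal E_t^Gf-\mathcal E_t^{W_\lambda}f=\tilde G\,\Pi_t(\tilde G^{-1}-W_\lambda^{-1})f+(\tilde G-W_\lambda)\Pi_tv.$$
Splitting the frequencies at $|\omega|=\lambda^6$ and using item 2 of Lemma 3, we get
$$[(\tilde G^{-1}-W_\lambda^{-1})f]_\lambda\le o(1)[f]_\lambda+C\lambda^{-2}[f']_\lambda.$$
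Since $s\mathcal L(\Pi_tv)=\mathcal L(\Pi_tv')+v(t)e^{-st}$, the same splitting gives
$$[(\tilde G-W_\lambda)\Pi_tv]_\lambda\le o(1)[v]_\lambda+C\lambda^{-3}[v']_\lambda.$$
Both right sides are negligible. Finally, (4) applied to $f(\tau+\cdot)$ yields
$$\beta_2e^{\lambda t}\|\mathcal E_t^{W_\lambda}f\|\le(1+o(1))\,\Gamma J(W)e^{\lambda\tau}/\lambda.$$

*Third term.* Write $n_o=f_1+f_2$, where $f_1$ equals $n_o$ on $(\tau_2,\infty)$ and is continued by a constant to the left. Let $y_j=G^{-1}f_j$. Then $[y_1']_\lambda\le\lambda^Ce^{\lambda\tau}$ and $[y_2]_\lambda\le\lambda^Ce^{\lambda\tau_2}$.

On $(t,\infty)$, we have $\mathcal E_t^Gn_o=n_o-g*((1-\Pi_t)(y_1+y_2))$. Its derivative on $(t+\tau_2,\infty)$ is
$$n_o'-g*((1-\Pi_t)y_1')+y_1(t)\,g(\cdot-t)-\big(g*((1-\Pi_t)y_2)\big)'.$$
Consider $e^{\lambda t}$ times the $L^2$ norm of each summand on this interval.

- The first vanishes if $t\ge\tau_1$, so it contributes at most $Ce^{\lambda\tau_1}$.
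- The second contributes at most $\lambda^Ce^{-\lambda\tau_2}[y_1']_\lambda\le\lambda^Ce^{\lambda\tau_1}$.
- The third contributes at most $\lambda^Ce^{\lambda\tau-c\lambda}$, by item 3 of Lemma 3.
- The fourth contributes at most $\lambda^CRe^{-\lambda\tau_2}[y_2]_\lambda\le\lambda^CR$, by the bound on $s(G-1)$.

All four are negligible. Hence (17) gives $M(\kappa,\lambda)\le(\pi eJ(W)+o(1))m(\lambda)$. Taking the infimum over (7) and using Theorem 2 completes the proof. ∎

### G. Proof of Proposition 1

Take $\delta=1$, so that $\lambda=\Lambda-1$ and $\Delta_\kappa=\Delta_*$. Suppose that $M=M(\kappa,\Lambda)$ is finite. The functional $\psi_t:z_o\mapsto\mathcal Ln_t(0)$ has norm at most $CMe^{-\Lambda t}$. By (2) and (3), its Laplace transform in $t$ is the functional
$$F(s):z_o\mapsto\frac1s\Big(\mathcal Ln_o(0)-\frac{\Delta_*(0)}{\Delta_*(s)}\mathcal Ln_o(s)\Big).$$
Plancherel's theorem in the Hilbert space $\mathcal H^*$ gives
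$$\int_{\mathbb R}|F(-\lambda+i\omega)|^2_{\mathcal H^*}\,d\omega\le CM^2.$$

Let $s=-\lambda+i\omega$ with $R\le\omega\le2R$. By (12), $|\Delta_*(s)|\le C$ and $|\Delta_*(0)|\ge cR^2/\lambda^2$. If $n_o$ vanishes on $(0,\tau_2)$, then
$$\mathcal Ln_o(s)=\frac1s\int_{\tau_2}^\tau n_o'(\theta)\big(e^{-s\theta}-e^{-s\tau_2}\big)d\theta.$$
Hence $z_o\mapsto\mathcal Ln_o(s)$ has norm at least $ce^{\lambda\tau}/(R\sqrt\lambda)$, and so $|F(s)|_{\mathcal H^*}\ge c\lambda^{-5/2}e^{\lambda\tau}$. Integrating over $[R,2R]$ gives $M\ge c\lambda^{-5/2}\sqrt R\,e^{\lambda\tau}$, which is the claim. ∎
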